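# Equivalence of Bayesian Networks with Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data normally determine a discrete Bayesian network only up to Markov equivalence. Niculescu, Mitchell and Rao showed how to learn a network of known structure whose individual parameters are shared along a Parameter Sharing Tree. We ask what such sharing reveals about the structure itself: when do two networks with shared parameters describe the same distributions? We answer this for all networks in which no variable has two conditional distributions that are copies of each other. First, we prove that two such networks are equivalent exactly when they are connected by *joint reversals*, which turn around a covered edge together with all of its copies. The theorems of Verma and Pearl and of Chickering are the case without sharing. Second, we deduce that sharing one parameter, while keeping the rest of the distribution local, identifies the parents and children of a variable, as an experiment on it would. Finally, we determine the equivalence classes of Module Networks, and show that structure and sharing can be learned consistently, up to joint reversals, for almost all parameter values.

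## 1 Introduction

The networks $X\to Y$ and $Y\to X$ describe the same distributions, so no amount of data can separate them. Suppose, however, that $Y$ has three states and that one of them has the same probability under two values of $X$. This is a simple statement about the parameters of the first network. Bayes' rule turns it into a nonlinear relation among the parameters of the second. Sharing therefore carries information about direction.

It does not always settle the direction. If $X_1\to Y_1$ and $X_2\to Y_2$ use the same tables, neither edge can be reversed alone, but both can be reversed together. The framework of Niculescu, Mitchell and Rao [10] mixes these situations freely. It shares parameters within and across tables, in different positions, between distributions of different sizes, and hierarchically. That paper takes the graph as given and leaves structure learning open. To learn the structure, one must first know which networks the data can tell apart.

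Section 3 states the answer. Section 4 studies how the estimators of [10] factor into linear forms in the data. Section 5 proves the theorem by comparing the factorizations of two equivalent networks, one edge at a time. Section 6 draws the consequences for learning. Section 7 gives examples, including one showing that our assumption cannot be dropped, and Section 8 concludes.

## 2 Related Work

Without sharing, two directed acyclic graphs (DAGs) are equivalent exactly when they have the same skeleton and v-structures [15]. An edge $X\to Y$ is *covered* if $PA(Y)=PA(X)\cup\{X\}$. We use two results of Chickering [2]. Reversing a covered edge gives a DAG with the same skeleton and v-structures. If two distinct DAGs have the same skeleton and v-structures, some covered edge of the first is reversed in the second.

For linear Gaussian models, equal error variances identify the graph [12]. Wu and Drton [16] characterize equivalence for a given partition of the variables into groups of equal variance. Theirs is the closest result we know, and our Theorem 6.2 has the same form. Boege et al. [1] also allow equal regression coefficients and prove identifiability for certain classes of patterns.

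For discrete variables, equivalence under Context Specific Independence is studied in [5, 11]. Direction can also be identified when the rows of a table are permutations of one another [6, 13]. These works tie entire distributions inside one table. We treat the complementary case, and neither graph nor sharing pattern is assumed known.

Our networks can be unfolded into staged trees. Görgen and Smith [7] study equivalence of staged trees through operations whose intermediate results need not be networks. Duarte, Marigliano and Sturmfels [4] observe that equivalence can be tested by factoring the Maximum Likelihood Estimator into linear forms, and we take this idea from them. Their test applies to a given pair of models. We determine which pairs of networks pass it.

## 3 A Framework for Equivalence

### 3.1 Networks with Shared Parameters.

Fix a finite set of variables, each with finitely many states and at least two. The *family* of $X$ in a DAG is $PA(X)\cup\{X\}$. The table of $X$ has one conditional probability distribution (CPD) $(X,z)$ for each configuration $z$ of $PA(X)$. This CPD has one *entry* $(X,z,x)$ for each state $x$.

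A *network* is a DAG together with a forest of Parameter Sharing Trees [10]:

- Each node has a *scope*, which is a nonempty set of CPDs, and a nonempty set of parameters.
- The scopes of the roots partition all CPDs. The scopes of the children of a node partition its scope.
- Each parameter belongs to one node and occupies exactly one entry in every CPD of that node's scope. Each entry holds exactly one parameter.

A node with a single child can be merged with it. A leaf with one parameter holds whatever mass its ancestors leave, so sibling leaves of this kind can be merged too. We assume that these merges have been carried out exhaustively.

The *model* of a network is the set of joint distributions given by positive parameter values for which every CPD sums to one. Two networks are *equivalent* if their models are equal.

**Regularity Assumption.** No leaf contains two CPDs of the same variable.

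Networks satisfying this assumption are called *regular*. It says that two CPDs in one table are never forced to be equal up to order. They may share some of their parameters, and CPDs of different variables may share all of them. Module Networks, fully observed Dynamic Bayes Nets and the partially shared multinets of [10] are regular.

### 3.2 Joint Reversals.

Let $X\to Y$ be covered and let $z$ be a configuration of $PA(X)$. The *block* of this edge at $z$ consists of the CPD $(X,z)$ and all the CPDs $(Y,zx)$. Together they specify $P(X,Y\mid z)$. Two blocks are *copies* if they hold the same parameters in the same positions, after renaming the states of the tail and of the head.

A nonempty set $E$ of vertex-disjoint covered edges is *reversible* if it has the following property. Whenever a CPD $c$ in a block of $E$ shares a parameter with a CPD $c_2$, some block of $E$ is a copy of that block and has $c_2$ in the place of $c$.

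The *joint reversal* of $E$ turns all its edges around. Each class of copies receives one new set of parameters for its reversed blocks, placed according to the same renamings of states. All other sharing is kept.

**THEOREM 3.1.** *Two regular networks are equivalent if and only if a sequence of joint reversals turns one into the other. The sequence can be chosen to reverse each edge on which the graphs differ once, and no other edge.*

In particular, equivalent regular networks have the same skeleton and v-structures. We prove sufficiency now and necessity in Section 5.

*Proof of Theorem 3.1 (Sufficiency):* Reversing a covered edge changes only the parents of its endpoints. The edges of $E$ can therefore be reversed in turn, and the result is a DAG.

The CPDs of one block have no parameter in common, by regularity and the disjointness of the edges. Each class of copies thus supplies one arbitrary positive joint table, unrelated to all other parameters. The reversed class supplies the same thing, so the model is unchanged. By regularity a class contains at most one block of each edge, so the new network is regular. □

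## 4 Factoring the Maximum Likelihood Estimators

In this section we fix a regular network and a topological order of its variables.

### 4.1 Stages and Counts.

A *stage* is any node other than a one-parameter leaf. Its *parts* are sets of entries. Each parameter of the node gives one part, consisting of the entries that hold it. Unless the node is a leaf, there is one more part, consisting of the entries whose parameters belong to lower nodes. The *total* of a stage is the union of its parts.

Choose a positive probability vector on the parts of each stage, and give each entry the product of the probabilities of the parts containing it. This parametrizes the model bijectively. In particular, different parameters are different functions on the model.

A set $F$ of entries defines a function $F(d)$, the number of its entries used by the joint configuration $d$. If $d$ occurs $u_d>0$ times in the data, the cumulative count of $F$ is the linear form $\sum_d u_dF(d)$. We write $F$ for the set, the function and the form. The likelihood is a product of multinomial likelihoods, one for each stage. The unique estimate of an entry is therefore

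$$\hat\theta=\frac{F_1}{D_1}\cdots\frac{F_k}{D_k},\tag{4.1}$$

where $F_1,\dots,F_k$ are the parts containing it and $D_1,\dots,D_k$ are the totals of their stages. This is Theorem 4.1 of [10].

Call a set of entries *proper* if it is nonempty and contains no entire CPD.

**LEMMA 4.1.**

*(a) Let $a,b$ be nonnegative weightings of the entries, each vanishing somewhere in every CPD. If they define the same function of $d$, then $a=b$.*

*(b) Let $X$ be the last variable whose table meets a proper set $F$. The function $F$ depends on no later variable, and some change of $X$ changes it by exactly one.*

*(c) The total of a root is not proportional to the function of any proper set contained in it.*

*Proof of Lemma 4.1:* For (a), suppose $X$ is the last variable on whose table the weightings differ. Varying $X$ alone shows that $a-b$ is constant on each CPD of $X$. Both weightings have minimum zero there, so the constant is zero, a contradiction.

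For (b), change $X$ from an entry in $F$ to an entry of the same CPD outside $F$.

For (c), take a CPD of the earliest variable in the root's scope. Assign the preceding variables so that this CPD is used. Then assign the remaining variables in order, always avoiding the proper set. The total is positive at this configuration and the proper set has value zero. □

By (b), two proper sets with proportional forms have equal forms, even if they come from different networks. Within one network they are then the same set, by (a).

A *term* is a part or the total of a non-root stage. Terms are proper, and any two are nested or disjoint. Different terms are different sets, because every stage has at least two parts and every non-leaf has at least two children. Together with (c), this shows that nothing cancels in (4.1).

**LEMMA 4.2.** *The lowest stage of a CPD has no other CPD of the same variable in its scope. Each part of that stage contains exactly one entry of the CPD.*

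*Proof of Lemma 4.2:* If this stage is a leaf, the claim follows from regularity. Otherwise it is the parent of a one-parameter leaf containing the CPD. Every CPD in another child has at least two entries below the parent. It is therefore longer and belongs to another variable. □

### 4.2 Pooled Tables.

A CPD is *plain* if it has only one stage, and a table is plain if all its CPDs are. Every CPD of a binary variable is plain. The *label* of an entry in a plain CPD is the part containing it. By Lemma 4.2, the CPDs of a plain table lie in different trees.

Suppose the table of $X$ is plain. Let $K$ be a strict subset of its family containing $X$. The *pooled table* with family $K$ has one cell for each configuration of $K$. The label of a cell is the union of the labels of the entries extending it.

Cells differing only in $X$ form a pooled CPD. We regard it as plain, with a single root stage whose parts are its labels. The value of a cell is its label divided by the total of this stage. Different CPDs of a pooled table draw on different trees, so Lemma 4.2 remains true.

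From now on, a *table* is a pooled table or an original table filled with the estimates (4.1). Entries of original tables are also called cells. The terms of a table are those of its stages.

A pooled part takes one part from each of several roots. It is thus proper and differs from every original term. For any part $F$, let $\pi(F)$ be the total of its stage. For a pooled part this consists of all entries of the trees that $F$ meets. Hence $\pi(F)$ is always determined by the linear form $F$.

Identify proportional forms and draw an arrow from $\pi(F)$ to $F$ for every part $F$. Each vertex has at most one incoming arrow, and a non-root total has none. Along an arrow leaving a root total, the last variable on which the form depends moves strictly later, by Lemma 4.1(b). The arrows therefore form a rooted forest, the *count forest*. Write $F\preceq B$ if $B$ is $F$ or an ancestor of $F$ in it.

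**LEMMA 4.3.** *Suppose two non-proportional linear forms satisfy $F/F'=\prod_B(B/\pi(B))^{n_B}$, where $B$ ranges over parts and the $n_B$ are integers. Then $F$ and $F'$ lie in one component of the count forest, and*

$$n_B=\mathbf 1[F\preceq B]-\mathbf 1[F'\preceq B].$$

*In particular, $|n_B|\le1$, and at most one pair of siblings has both exponents nonzero.*

*Proof of Lemma 4.3:* By unique factorization, each form has the same exponent on both sides. Summing these exponents over a component gives the first claim. Summing over $B$ and its descendants gives the formula. The arrows with $n_B\ne0$ form the path from $F'$ to $F$, which can pass between siblings only at its top. □

## 5 Comparing Equivalent Networks

Let $\mathcal N$ and $\mathcal N'$ be equivalent regular networks, with graphs $G$ and $G'$. Fix a topological order for each, and mark the objects of $\mathcal N'$ by primes.

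### 5.1 Removing One Edge at a Time.

The two networks have the same estimate of the joint distribution. Thus, for every configuration $d$,

$$\prod_{X\in A}T_X(d)=\prod_{X\in A}T'_X(d)\tag{5.1}$$

as rational functions of $u$. Initially $A$ contains all variables and the tables are the original ones. We will pool tables and shrink $A$, while keeping (5.1) true and all families inside $A$.

A table *mentions* the variables in its family. Let $Y$ be the last variable of $A$ in the order of $\mathcal N$. Among the variables whose primed tables mention $Y$, let $W$ be the last in the order of $\mathcal N'$. Then $T_Y$ is the only unprimed table mentioning $Y$, and $T'_W$ is the only primed table mentioning both $Y$ and $W$.

**LEMMA 5.1.** *The tables $T_Y$ and $T'_W$ have the same family. If $W=Y$, they are equal. In that case, a cell that lies in only one part in one table does so in the other, with the same part and total as linear forms.*

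*Proof of Lemma 5.1:* In any table, take a part of the lowest stage of a CPD. By Lemma 4.2, its exponent in that table is the indicator of one cell plus a function of the parents alone. The latter comes from root totals. Some iterated difference of this exponent, taken in all variables of the family, is therefore nonzero.

Apply this to $T'_W$, and take the same difference of exponents in (5.1). The other primed tables contribute zero, and only $T_Y$ can contribute on the left. So the family of $T'_W$ lies in that of $T_Y$. The latter then contains both $Y$ and $W$, and the same argument gives the opposite inclusion.

If $W=Y$, equation (5.1) makes the two tables proportional as functions of $Y$. Both sum to one, so they are equal. The last claim holds because nothing cancels in (4.1). □

The next lemma is the main step.

**LEMMA 5.2.** *If $W\ne Y$, then $T_Y$ and $T'_W$ are plain, and they give every cell the same label as a linear form.*

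*Proof of Lemma 5.2:* Fix the states of the other variables of the common family. View both tables as matrices with rows $y$ and columns $w$. The CPDs of $T_Y$ are columns and those of $T'_W$ are rows.

Write $M\equiv M'$ if $M-M'$ is a function of $y$ plus a function of $w$. For a linear form $F$, let $e_F$ and $e'_F$ be the matrices of its exponents in the two tables. Equation (5.1) gives

$$e_F\equiv e'_F.\tag{5.2}$$

Root totals contribute matrices equivalent to zero. Hence, if $e_F\not\equiv0$, then $F$ is, up to scale, a term of each table. Its exponent matrix is equivalent to the indicator of its cells if it is a part, and to minus that indicator if it is a non-root total.

*Step 1: $T_Y$ is plain.* Suppose column $w_0$ is not plain. Its lowest stage has total $D$ and parts $F_y$, $y\in S$. Here $S$ contains at least two rows and omits at least one. We have

$$D=\sum_{y\in S}F_y,\qquad e_{F_y}\equiv\mathbf 1_{(y,w_0)},\qquad e_D\equiv-\mathbf 1_{S\times\{w_0\}}.$$

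These matrices are not equivalent to zero, so $D$ and the $F_y$ are also terms of $T'_W$. For the rest of this step we regard them as sets of entries of $\mathcal N'$. We claim:

(∗) *If $F_y$ is a part of a stage $s$ of $T'_W$ and has at most one cell in each row, then no other $F_{y'}$ lies in the total of $s$.*

First, only one row has the stage $s$. If $W$ is binary, this follows from Lemma 4.2. Otherwise, by (5.2), the rows of the indicator of $F_y$ other than row $y$ all equal one vector $b$. Row $y$ equals $b+\mathbf 1_{w_0}$ up to a constant. Each row is zero or a unit vector and has length at least three, which forces $b=0$.

If (∗) failed, both $e'_{F_y}$ and $e'_{F_{y'}}$ would be equivalent to matrices supported on this one row. With three or more rows, such a matrix can be equivalent to a cell indicator only if the cell is in that row. This proves (∗).

Next, the $F_y$ together cover no CPD of $\mathcal N'$. Otherwise some $F_y$ contains a parameter of the root of that CPD's tree. This $F_y$ is the parameter itself or a pooled part, so (∗) excludes all other $F_{y'}$ from the tree. Being proper, $F_y$ cannot cover the CPD alone. Lemma 4.1(a) now gives:

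(∗∗) *The term $D$ of $T'_W$ is the disjoint union of its terms $F_y$, $y\in S$.*

The terms of a plain table are pairwise disjoint, so $T'_W$ is not plain, and hence is original. Suppose some $F_y$ is a part of a stage $v$. Then $D$ contains the total of $v$. The sets $F_{y'}$ meeting this total partition it into at least two terms, one of which is a parameter of $v$. This contradicts (∗).

Thus all the $F_y$ are non-root totals. They are distinct roots of the count forest of $\mathcal N'$. But $F_y/F_{y'}$ is a quotient of two cells in one column of $T_Y$. By (5.1) and Lemma 4.3, $F_y$ and $F_{y'}$ lie in one component of that forest, a contradiction.

*Step 2: $T'_W$ is plain.* The derivation of (∗∗) used only the symmetric relation (5.2). A row that was not plain would therefore make a term of $T_Y$ a union of several others. This is impossible by Step 1.

*Step 3: The labels agree.* Let $F_{yw}$ and $B_{yw}$ be the labels in $T_Y$ and $T'_W$. By (5.2), each $F_{yw}$ is the primed label of a cell with an equivalent indicator. Different cells have equivalent indicators only when they are opposite corners of a $2\times2$ matrix. So we may assume that $Y$ and $W$ are binary and that the four $F_{yw}$ are a permutation of the four $B_{yw}$.

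For any configuration of $A\setminus\{Y\}$, divide (5.1) at $Y=0$ by (5.1) at $Y=1$. The left side is a quotient of two labels. The right side is $\prod_B(B/\pi'(B))^{n_B}$, where $n_B$ counts the occurrences of this factor for $Y=0$ minus those for $Y=1$. Lemma 4.3 applies.

Build the configuration one variable at a time, in the order of $\mathcal N'$, and accumulate the $n_B$. No part fills a CPD. We can therefore always continue so that a chosen $n_B$ never decreases, or never increases. It follows that $|n_B|\le1$ at every intermediate time as well.

Consider a root stage with exactly two parts $B,\bar B$. Any original or pooled CPD having one of them as a part has both. Say that the stage *acts* at a variable after $Y$ if some state of that variable would change $(n_B,n_{\bar B})$. The available changes then include one of the pairs

$$\{(1,0),(0,1)\},\qquad\{(-1,0),(0,-1)\},\qquad\{(1,-1),(-1,1)\}.$$

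These cases arise when the stage occurs in the CPD for $Y=0$ only, for $Y=1$ only, or for both. In the last case the table is original, and a parameter of the stage occupies different positions in the two CPDs.

A stage in state $\pm(1,-1)$ cannot act again, since an exponent $\pm2$ would be available. The stage of $Y$'s own CPD starts in such a state, so it ends there. By the sibling clause of Lemma 4.3, no other stage can end in such a state, and so none can reach one.

The first action of any other such stage is therefore of one of the first two kinds, and leaves exactly one exponent nonzero. A second action would make an exponent $\pm2$ or a state $\pm(1,-1)$ available. Hence the stage acts at most once.

The stages of our two rows act at $W$, so they act nowhere else. For $W=w$ the final exponents are thus $n_{B_{0w}}=1$ and $n_{B_{1w}}=-1$. Lemma 4.3 gives $F_{yw}\preceq B_{yw}$ for all four cells. Since the two lists are permutations of each other and $\preceq$ is a partial order, $F_{yw}=B_{yw}$. □

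The two lemmas allow the following steps.

**Match.** If $W=Y$, cancel the two equal tables and remove $Y$ from $A$.

**Crossing.** If $W\ne Y$, pool $W$ out of $T_Y$ and pool $Y$ out of $T'_W$.

A crossing deletes $W\to Y$ from the first graph and $Y\to W$ from the second. Writing $+$ for summation over an index, it replaces

$$\frac{F_{yw}}{F_{+w}}\ \text{ by }\ \frac{F_{y+}}{F_{++}},\qquad\text{and}\qquad\frac{F_{yw}}{F_{y+}}\ \text{ by }\ \frac{F_{+w}}{F_{++}}.$$

Both sides of (5.1) are multiplied by the same factor. We can therefore repeat these steps until $A$ is empty.

**LEMMA 5.3.** *The graphs $G$ and $G'$ have the same skeleton and v-structures. The edges deleted by crossings are exactly those on which they differ.*

*Proof of Lemma 5.3:* Each edge of either graph is deleted by a crossing or survives until a match. In the first case it occurs reversed in the other graph. In the second it occurs with the same direction.

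Let $P\to Y\leftarrow Q$ be a v-structure of $G$. If $P\to Y$ were the first of its two edges to be deleted, then $Q$ would lie in the family of $T'_P$. This would make $P$ and $Q$ adjacent. So both edges survive. The argument for $G'$ is the same. □

### 5.2 Finding a Joint Reversal.

Let $R(Y)$ be the set of parents of $Y$ in $G$ whose edges are reversed in $G'$, and let $m(Y)=|R(Y)|$. Fixing the states of the other parents selects an *array* in the table of $Y$. Its columns are CPDs, indexed by the configurations of $R(Y)$, and its rows are the states of $Y$.

**LEMMA 5.4.** *Suppose $m(Y)\ge1$, and a CPD of $Y_2$ lies in the same tree of $\mathcal N$ as a CPD of $Y$. Then $m(Y_2)=m(Y)$. The arrays containing the two CPDs hold the same parameters, up to permutations of rows and of columns.*

*Proof of Lemma 5.4:* Take a parameter $\theta$ of the root of this tree. Follow any cell holding $\theta$ through the successive poolings of its table. This gives parts $F^0\subset F^1\subset\dots\subset F^m$, where $F^0$ is the part of $\theta$ and $m$ is the number of reversed parents.

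At a crossing, Lemma 5.2 gives $F^{j+1}=\pi'(F^j)$. By Lemma 4.1(b), this form depends on the last variable of $F^j$ or on a later one. The root total $\pi(F^j)$ does not, so $\pi'(F^j)\ne\pi(F^j)$. At the match, Lemma 5.1 gives $\pi'(F^m)=\pi(F^m)$.

The sequence is thus obtained by applying $\pi'$ until $\pi'$ and $\pi$ agree. It depends only on $\theta$, so $m(Y_2)=m(Y)$.

In particular, every CPD in the tree belongs to a table that takes part in a crossing, and is therefore plain. So the tree is a single node, and the argument applies to each of its parameters. The set $F^m$ is the union of the parameters in the row of $\theta$, so this row holds the same parameters in both arrays. The columns consequently come from the same trees. Letting $\theta$ run through the common column matches all the rows. □

**LEMMA 5.5.** *Suppose $m(Y)\ge1$, and let $X$ be the last parent of $Y$ in $G$. If $X\to Y$ is covered, then the table of $X$ is plain, and the total of each CPD $(Y,zx)$ equals the label of $(X,z,x)$ as a linear form. If it is not covered, no total of a CPD of $Y$ equals an original part of $\mathcal N$.*

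*Proof of Lemma 5.5:* After the first crossing at $Y$, the table $T'_W$ has family $PA(Y)$. Its labels are the totals of the CPDs of $Y$. It stays unchanged until $X$ becomes last in $A$, and it takes part in a crossing or match by the time $X$ is removed.

At that step, Lemmas 5.1 and 5.2 show that $T_X$ is plain, with the same family and labels. If $X\to Y$ is covered, $T_X$ is the original table. Otherwise it is pooled, and its labels are not original parts. □

*Proof of Theorem 3.1 (Necessity):* If $G=G'$, corresponding entries are the same conditional probabilities. Different parameters are different functions on the model, so the networks have the same sharing.

Otherwise, Lemma 5.3 and Chickering's result give a covered edge of $G$ that is reversed in $G'$. Let $m_0$ be the value of $m$ at its head. Let $E$ consist of all covered edges $X\to Y$ of $G$ that are reversed in $G'$ and have $m(Y)=m_0$. We show that $E$ is reversible.

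*The edges are disjoint.* A covered edge is determined by its head. If two edges of $E$ had the same tail, their heads would have equal parent sets and so be nonadjacent. They would form a new v-structure in $G'$. Finally, for $X\to Y$ in $E$, acyclicity of $G'$ gives $R(X)\cup\{X\}\subseteq R(Y)$. Thus $m(X)<m_0$, and no tail is a head.

*Sharing at a head.* Let $X\to Y$ be in $E$, and let a CPD of $Y_2$ share a parameter with $(Y,zx)$. By Lemma 5.4, $m(Y_2)=m_0$ and the two arrays agree. Their column totals are original parts, by Lemma 5.5 for $Y$. Lemma 5.5 for $Y_2$ then gives a covered edge $X_2\to Y_2$, with these totals as labels in the table of $X_2$.

Since $X\in R(Y)$, all the columns $(Y,zx')$ lie in the first array. Their totals are the labels of $(X,z)$. By Lemma 4.2, the cells with these labels in the table of $X_2$ form one CPD $(X_2,z_2)$. The corresponding columns of the second array are therefore the CPDs $(Y_2,z_2x_2)$, as $x_2$ varies. Hence $X_2\in R(Y_2)$ and $X_2\to Y_2$ belongs to $E$. The two blocks have the same labels in corresponding positions.

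*Sharing at a tail.* The total of $(Y,zx)$ is a sum of indicators of parent configurations, one for each CPD in its tree. By the preceding argument, each is the indicator of an entry in the label of $(X,z,x)$. These entries are distinct, because the edges of $E$ are disjoint. The total and the label are equal as functions, so the label has no further entries.

Every CPD in the tree of $(X,z)$ is therefore the tail CPD of one of these blocks. All of them are plain, so this tree is a single node and its labels are parameters. The blocks are copies, and $E$ is reversible.

The joint reversal of $E$ gives an equivalent regular network whose graph differs from $G'$ on fewer edges. Induction finishes the proof. □

The proof also decides whether a given DAG $G'$ carries a regular network equivalent to $\mathcal N$, and constructs its sharing if so. The procedure runs in time polynomial in the size of the tables.

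**Algorithm:**

STEP 1. If $G$ and $G'$ differ in skeleton or v-structures, answer NO.

STEP 2. If $G=G'$, output the current network and STOP.

STEP 3. Form a set $E$ as in the proof. If it is not reversible, answer NO.

STEP 4. Reverse $E$ jointly and return to STEP 2.

## 6 Learning - Full Data Observability, Unknown Structure

Call a CPD *partially shared* if its tree has more than one node.

**THEOREM 6.1.** *If a variable of a regular network has a partially shared CPD, it has the same parents and the same children in every equivalent regular network.*

*Proof of Theorem 6.1:* The CPDs in the blocks of a reversible set lie in single-node trees, and a joint reversal leaves all other trees unchanged. No sequence of joint reversals can touch an edge at this variable. □

A Module Network [14] partitions the variables into modules. The variables of a module have the same parents and the same table, and there is no other sharing.

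**THEOREM 6.2.** *Suppose $\mathcal N$ is a Module Network, or each of its leaves contains one CPD. Let $I$ be the set of variables that have a shared parameter. A DAG $G'$ carries an equivalent regular network if and only if it has the same skeleton and v-structures as $G$, and every variable in $I$ has the same parents in both.*

These are also the conditions for equivalence when observational data are supplemented by a separate intervention on each variable of $I$ [9]. For identifying the graph, one shared parameter therefore does the work of an experiment. As for interventions [3], the graph is unique exactly when $I$ meets every covered edge.

*Proof of Theorem 6.2:* If each leaf contains one CPD, necessity follows from Lemma 5.3 and Theorem 6.1.

In a Module Network, suppose the head of an edge in a reversible set had a companion in its module. The companion would be the head of another edge of the set with the same tail, contrary to disjointness. A companion of the tail would force a companion of the head. Joint reversals thus avoid $I$ and preserve the modules, which gives necessity.

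For sufficiency, impose the same sharing on $G'$. The two graphs represent the same positive distributions, and the sharing equates the same conditional probabilities. □

Equivalence compares whole models, whereas a learner sees one distribution. For sample size $n$, the BIC score is the maximum log-likelihood minus $\frac12\log n$ times the dimension of the model.

**THEOREM 6.3.** *Let data be drawn independently from a regular network whose parameters lie outside a certain set of measure zero. With probability tending to one, every regular network maximizing BIC is obtained from it by joint reversals.*

*Proof of Theorem 6.3:* Each model is the set of positive solutions of polynomial equations. It has a polynomial parametrization by an open convex set, with a rational inverse. Let $\mathcal M$ be the generating model. If $\mathcal M\not\subseteq\mathcal M'$, some equation of $\mathcal M'$ is a nonzero polynomial in the parameters of $\mathcal M$. There are finitely many networks, and we exclude the zeros of these polynomials.

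Every model $\mathcal M'$ containing the true distribution now contains $\mathcal M$. If its dimension is no larger, then $\mathcal M$ is open in $\mathcal M'$. The equations of $\mathcal M$ then hold throughout $\mathcal M'$, so the models are equal.

The rest is the standard consistency argument [8]. Models missing the true distribution lose an amount of log-likelihood linear in $n$. For the others, the maximum lies between the true log-likelihood and the unconstrained maximum, whose difference is bounded in probability. BIC therefore selects the least dimension among them, and Theorem 3.1 applies. □

## 7 Examples

### 7.1 Email Modelling.

Following the example in [10], let Author be a parent of Topic, and let both be parents of Word. The graph is complete, so without sharing all six orderings are equivalent. Now let one word have the same probability for two authors on one topic, in a vocabulary of at least three words. By Theorem 6.2 only two networks remain. Word is the child in both, and only the edge between Author and Topic is undetermined.

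### 7.2 A Dynamic Bayes Net.

Take at least three time slices, each with an edge $X_t\to Y_t$. Let both variables of each slice be parents of both variables of the next. There are no v-structures, so without sharing even the direction of time is undetermined.

Now let all slices $t\ge2$ use the same tables. The covered edges are $Y_1\to X_2$ and the edges $X_t\to Y_t$. The first lies in no reversible set, because $X_3$ shares the table of $X_2$ and is not the head of a covered edge. The edge $X_1\to Y_1$ can be reversed alone, and the later ones only all together. These reversals give networks of the same form. The equivalence class therefore has exactly four regular members, and time runs forward in all of them.

### 7.3 Regularity Cannot Be Dropped.

For binary variables, consider the distributions $P(z)\,Q(x,y\oplus z)$, where $P$ and $Q$ are arbitrary and positive and $\oplus$ is addition modulo two. They factor in two ways:

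$$P(z)\,a(x)\,b(y\oplus z\mid x)\qquad\text{and}\qquad P(z)\,a'(y\oplus z)\,b'(x\mid y\oplus z).$$

The first is a network on $X\to Y\leftarrow Z$. The second is a network on the complete graph with order $Z,Y,X$. Every table depends on all of its parents, yet these equivalent networks have different skeletons. Both repeat a CPD, up to order, inside a table.

## 8 Summary and Future Work

Equivalence of regular networks with Parameter Sharing Trees is generated by one operation, the joint reversal of covered edges whose blocks are shared whole or not at all. Partial sharing fixes every edge at the variables it touches. Sharing of whole CPDs either fixes edges or makes them turn together. For almost all parameter values, these are the only ambiguities that large samples leave among regular networks.

Two cases remain outside the theorem. The first is networks that repeat a CPD within a table, where Section 7.3 shows that further operations are needed. The second is networks with hidden variables or with overlapping scopes that do not form a forest. Formula (4.1) is unavailable there, so a different method will be required.
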